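# On Weak Learning from Oracles That Rarely Say No

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-sided consistency oracle examines $m$ labeled examples. It must say "yes" when they agree with a concept in the class, and it must say "no" to at least a $\beta$ fraction of the labelings of any $m$ instances. Helmbold and Warmuth showed that one query to such an oracle gives predictions with edge $\beta/m$ over random guessing. We remove the factor $\beta$ by spending queries rather than examples. Our main result is a prediction algorithm that uses $(2+o(1))m$ examples and $m^{o(1)}/\beta^2$ queries and has edge $(1-o(1))/(2m)$, however small $\beta$ is. More generally, for every $\lambda>2$, the rejection rate can be raised to nearly one using $\lambda m$ examples and about $\beta^{-\lambda/(\lambda-1)}$ non-adaptive queries. The constant 2 is optimal, and so is the exponent among non-adaptive methods. It follows that strong learning is possible with polynomially many queries and a sample size that does not depend on $\beta$. The proof rests on a new inequality that has Sauer's Lemma as a limiting case.

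## 1 Introduction

This paper determines how many examples are needed to make up for the weakness of a consistency oracle. To fix ideas, consider learning a decision list with $s$ rules over $\ell$ Boolean attributes, where $\ell$ is much larger than $s$. The learner sees random attribute vectors (instances), each labeled by a hidden list (the target concept). If running time is ignored then about $s\log\ell$ examples suffice. One would like an algorithm whose time is polynomial in $\ell$, but whose sample size is polynomial in $s$ and $\log \ell$. In such a problem a factor of $\ell$ is harmless in the running time and unacceptable in the sample size.

A *strong* learning algorithm [Val84] must reach any requested error $\epsilon$. A *weak* prediction algorithm need only label a new instance correctly with probability slightly above one half, and the excess is called its *edge*. Boosting turns the second kind of algorithm into the first [Sch90], with a sample size that grows polynomially in the reciprocal of the edge.

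Helmbold and Warmuth [HW95] obtained weak prediction from a test that returns a single bit. Their *one-sided consistency oracle* receives $m$ labeled instances. It accepts whenever some concept in the class fits the labels, and it rejects at least a $\beta$ fraction of the labelings of every sequence of $m$ instances. We call $m$ the *length* and $\beta$ the *rejection rate*. Their main theorem, in its general form (Corollary 6.6 and Theorems 7.3 and 10.2 of the technical report), gives edge $\beta/m$ from one query. This led them to characterize polynomial learnability by oracles whose rejection rate is inverse polynomial.

Later work has concentrated on oracles that reject often. Vadhan [Vad17] proved that learning is equivalent to refuting random labels with constant probability, and Kothari and Livni [KL18] gave an agnostic analogue. Daskalakis and Golowich [DG24] showed that $\widetilde O(d^3)$ examples suffice for a total or partial class of VC dimension $d$, given an exact consistency oracle. To bring a one-sided oracle within reach of such methods one first raises its rejection rate. The only earlier general method we know runs it on $1/\beta$ disjoint blocks, which takes $m/\beta$ examples. In the decision list problem, an oracle with $m=\mathrm{poly}(s,\log\ell)$ and $\beta=1/\ell$ would therefore be of no use.

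We show that $O(m)$ examples are always enough. The method is to run the oracle on many overlapping random parts of one sample. With $\lambda m$ examples, for any $\lambda>2$, about $\beta^{-\lambda/(\lambda-1)}$ queries bring the rejection rate close to one. The edge then improves from $\beta/m$ to nearly $1/(\lambda m)$. With $16m$ examples and $O(k^2/\beta^2)$ queries it improves further to $\Omega((\log k)/m)$. Boosting gives strong learning from $\widetilde O(m^2/\epsilon)$ examples. None of these edges or sample sizes involves $\beta$.

The difficulty is that the queries share most of their labels, so their rejections might all fall on the same few labelings. This can really happen when $\lambda<2$. For $\lambda>2$ we rule it out with a bound on negative moments. Its proof follows the pattern of Borell's reverse hypercontractive inequality [Bor82, MOS13]: a two-point inequality is extended to the cube using Minkowski's inequality. Eldan, Wigderson and Wu [EWW22] proved related estimates for random restrictions. Those results concern a single function, whereas we must allow an unrelated function for each set of coordinates.

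Sections 2 and 3 give the notation and the models. Section 4 proves the inequality, and Section 5 uses it to raise the rejection rate. Section 6 contains the main theorem, and Section 7 derives strong learning. Section 8 gives matching lower bounds, and Section 9 lists open problems. The two-point inequality is proved in Appendix A.

## 2 Notation

We write $[n]$ for $\{1,\dots,n\}$. The domain is $X$, and the concept class $\mathcal F$ is a set of functions from $X$ to $\{0,1\}$. A sequence $\mathbf x\in X^n$ and a labeling $z\in\{0,1\}^n$ form a *sample* of length $n$. The sample is *consistent* with $f$ if $z_i=f(x_i)$ for all $i$.

The symbol $\mathbf E_z$ denotes expectation over a uniformly random labeling. A *$\rho$-random subset* of $[n]$ contains each element independently with probability $\rho$, and $\mathbf E_B$ denotes expectation over such a subset. Its size has the binomial distribution $\mathrm{Bin}(n,\rho)$. The notation $\widetilde O$ hides logarithmic factors. All events are assumed to be measurable.

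## 3 One-Sided Oracles and Weak Prediction

**Definition 3.1 ($(m,\beta)$-Oracle):** *An $(m,\beta)$-oracle for $\mathcal F$ is a possibly randomized procedure that answers "yes" or "no" on samples of length $m$, and that satisfies two conditions.*

1. *It always says "yes" on a sample consistent with some $f\in\mathcal F$.*
2. *For every $\mathbf x\in X^m$, it says "no" with probability at least $\beta$ when $\mathbf x$ is labeled uniformly at random.*

The one-sided oracles of [HW95] are the deterministic $(m,\beta)$-oracles with $1/\beta$ polynomial in $m$. We allow any $\beta>0$.

The *probabilistic* oracles of [HW95] accept each consistent sample with probability at least $\frac12$, and always reject some $\beta$ fraction of the labelings. Run such an oracle $k$ times and accept if any run accepts. On each call, this procedure differs from an $(m,\beta)$-oracle with probability at most $2^{-k}$. Our upper bounds therefore carry over to probabilistic oracles, with a logarithmic factor more queries.

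**Definition 3.2 (Edge):** *A prediction algorithm with sample size $n$ receives $n$ instances, together with the target's labels on the first $n-1$ of them, and predicts the last label. It has edge $\gamma$ if, for every $f\in\mathcal F$ and $\mathbf x\in X^n$, it errs with probability at most $\frac12-\gamma$ when $\mathbf x$ is presented in a uniformly random order.*

This is the performance measure used in Corollary 6.6 of [HW95]. It implies the same error bound for instances drawn independently from any distribution.

## 4 An Inequality for Random Subsets

Suppose that every set $B$ of coordinates has its own test, which reads only the labels in $B$ and rejects with probability $\beta$. On an average labeling a $\beta$ fraction of the tests reject. We need to show that this fraction is rarely much smaller than a fixed power of $\beta$.

Throughout this section and the next, $a$ and $\rho$ are positive numbers, and
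$$\sigma=(1+a)\rho\le\frac12,\qquad p=\frac1{1-\sigma}. \tag{4.1}$$
Thus $1<p\le2$. We begin with one coordinate.

**Lemma 4.1:** *For all $c,u,v>0$,*
$$\frac{\big((1-\rho)c^p+\rho u^p\big)^{-a}+\big((1-\rho)c^p+\rho v^p\big)^{-a}}2\;\le\;(1-\rho)\,c^{-ap}+\rho\Big(\frac{u+v}2\Big)^{-ap}.$$

The proof is in Appendix A.

**Theorem 4.2:** *For each $B\subseteq[n]$ let $r_B$ be a non-negative function on $\{0,1\}^n$ that has positive mean and depends only on the coordinates in $B$. If $B$ is $\rho$-random then*
$$\mathbf E_z\Big[\big(\mathbf E_B\,[r_B(z)^p]\big)^{-a}\Big]\;\le\;\mathbf E_B\Big[\big(\mathbf E_z\,[r_B(z)]\big)^{-ap}\Big].$$

**Proof:** Since $r_\emptyset$ is a positive constant, both sides are finite. By continuity we may assume that every $r_B$ is strictly positive. We use induction on $n$. For $n=0$ the two sides are equal.

For $n\ge1$, write $z=(z',b)$, and let $A$ be a $\rho$-random subset of $[n-1]$. Fix $z'$ and put
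$$c=\big(\mathbf E_A[r_A(z')^p]\big)^{1/p},\qquad u_b=\big(\mathbf E_A[r_{A\cup\{n\}}(z',b)^p]\big)^{1/p}.$$
Then $\mathbf E_B[r_B(z)^p]=(1-\rho)c^p+\rho u_b^p$. Define
$$s_A(z')=\tfrac12\big(r_{A\cup\{n\}}(z',0)+r_{A\cup\{n\}}(z',1)\big).$$
Minkowski's inequality gives $(u_0+u_1)/2\ge(\mathbf E_A[s_A(z')^p])^{1/p}$. By Lemma 4.1,
$$\mathbf E_b\Big[\big(\mathbf E_B[r_B(z',b)^p]\big)^{-a}\Big]\le(1-\rho)\big(\mathbf E_A[r_A(z')^p]\big)^{-a}+\rho\big(\mathbf E_A[s_A(z')^p]\big)^{-a}.$$

Both $r_A$ and $s_A$ depend only on the coordinates in $A$. Average over $z'$ and apply the inductive hypothesis to each family. The result is at most
$$(1-\rho)\,\mathbf E_A\big[(\mathbf E_{z'}[r_A])^{-ap}\big]+\rho\,\mathbf E_A\big[(\mathbf E_{z'}[s_A])^{-ap}\big].$$
Since $s_A$ and $r_{A\cup\{n\}}$ have the same mean, this is the right side of the theorem. □

## 5 The Subsampling Oracle

We now build an oracle of length $n$ from one of length $m$.

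**Definition 5.1 (Subsampling Oracle):** *Let $\mathcal O$ be an $(m,\beta)$-oracle. The Subsampling Oracle with parameters $n$, $\rho$ and $q$ is the following procedure.*

**Input:** *A sample of length $n$.*

**Computation:** *Perform $q$ independent rounds. In each round draw a $\rho$-random subset $B$ of $[n]$. If $|B|\ge m$, query $\mathcal O$ on the examples indexed by the first $m$ elements of $B$.*

**Output:** *"No" if some query was answered "no", and "yes" otherwise.*

The queries are non-adaptive: all of them can be chosen before any is answered.

**Theorem 5.2:** *Assume (4.1). The Subsampling Oracle is an $(n,1-\delta)$-oracle for $\mathcal F$, where*
$$\delta=\Pr[\mathrm{Bin}(n,\rho)<m]+\Big(\frac a{q\beta^p}\Big)^a.$$

**Proof:** Every part of a consistent sample is consistent, so the first condition of Definition 3.1 holds.

For the second, fix $\mathbf x\in X^n$. If $|B|\ge m$, let $r_B(z)$ be the probability that $\mathcal O$ says "no" to the query made for $B$ when the labeling is $z$. This function depends only on the coordinates in $B$, and its mean is at least $\beta$. If $|B|<m$, let $r_B$ be the constant $(a/q)^{1/p}$. Put $R(z)=\mathbf E_B[r_B(z)^p]$.

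The small sets contribute at most $a/q$ to $R(z)$, and for the other sets $r_B\ge r_B^p$. So one round rejects $z$ with probability at least $R(z)-a/q$. The probability that no round rejects is at most
$$e^{a-qR(z)}\le\Big(\frac a{qR(z)}\Big)^a,$$
where we used $e^{1-t}\le1/t$ with $t=qR(z)/a$. By Theorem 4.2,
$$\mathbf E_z[R(z)^{-a}]\le\beta^{-ap}+\Pr[|B|<m]\,(a/q)^{-a}.$$
Multiplying by $(a/q)^a$ gives the claim. □

Theorem 5.2 contains Sauer's Lemma [Sau72]. An exact consistency test for a class of VC dimension $d$ is a $(d+1,2^{-d-1})$-oracle. Take $\rho=1/(2+2a)$, let $q\to\infty$, and then let $a\to0$. We find that at most a $\Pr[\mathrm{Bin}(n,\frac12)\le d]$ fraction of the labelings of $n$ instances are consistent. Sauer's Lemma says that most labelings contain a rejected pattern somewhere. Theorem 5.2 adds that a number of random probes polynomial in $1/\beta$ will find one.

We record three choices of the parameters. All constants and $o(1)$ terms are independent of $\beta$.

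**Corollary 5.3:** *An $(m,\beta)$-oracle can be converted into each of the following.*

1. *For fixed $\lambda>2$ and $\eta,\delta>0$, and all sufficiently large $m$: a $(\lceil\lambda m\rceil,1-\delta)$-oracle making $O(\beta^{-\lambda/(\lambda-1)-\eta})$ queries.*
2. *As $m\to\infty$: a $((2+o(1))m,\,1-o(1))$-oracle making $m^{o(1)}/\beta^2$ queries.*
3. *For any $2^{1-m}\le\delta<1$: a $(16m,1-\delta)$-oracle making at most $\lceil2/(\delta\beta^2)\rceil$ queries.*

**Proof:** For part 1, take $\rho$ slightly above $1/\lambda$ and $a$ small, so that (4.1) holds and $p\le\lambda/(\lambda-1)+\eta$. The binomial term in Theorem 5.2 tends to zero by Chebyshev's inequality. The other term is at most $\delta/2$ when $q=\lceil a(2/\delta)^{1/a}\beta^{-p}\rceil$.

For part 2, take $a=(\ln m)^{-1/2}$ and $\rho=1/(2+2a)$, so that $p=2$. Let
$$n=\big\lceil(m+m^{2/3})/\rho\big\rceil,\qquad q=\big\lceil\beta^{-2}\exp((\ln m)^{3/4})\big\rceil.$$
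The first term is $O(m^{-1/3})$ and the second is at most $\exp(-(\ln m)^{1/4})$.

For part 3, take $a=1$ and $\rho=\frac14$, so that $p=2$. The Chernoff bound gives $\Pr[\mathrm{Bin}(16m,\frac14)<m]\le e^{-9m/8}\le\delta/2$. The second term is $1/(q\beta^2)\le\delta/2$. □

## 6 Weak Prediction Independent of the Rejection Rate

We turn the new oracle into a predictor. For $k=1$ the algorithm below is Algorithm $\widetilde Q$ of [HW95]. For larger $k$ it is a truncated form of the Gibbs Algorithm [HKS91]. The idea of spending more queries to exploit an oracle that seldom accepts comes from [HW92].

**Definition 6.1 (Prediction Algorithm $\widetilde Q_k$):** *The algorithm uses an oracle $\mathcal O^*$ of length $n$.*

**Input:** *A sequence of $n-1$ labeled instances, followed by an unlabeled instance $x$.*

**Computation:** *Choose $t\in[n]$ uniformly and exchange $x$ with the instance in position $t$. Query $\mathcal O^*$ on the resulting sequence, with the true labels before position $t$ and fresh random labels from position $t$ on. Repeat the query, with new random labels, until the answer is "yes" or $k$ queries have been made.*

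**Output:** *The label that $x$ had in the last query if that query was accepted, and the opposite label otherwise.*

**Lemma 6.2:** *If $\mathcal O^*$ is an $(n,1-\delta)$-oracle then $\widetilde Q_k$ has edge*
$$\frac1{2n}\left(\sum_{j=1}^k\frac{(1-\delta)^j}j+\frac{(1-\delta)^k}k\right).$$

**Proof:** After the exchange, the order of the instances is still uniform and is independent of $t$. Fix this order. Let $u_t$ be the probability of "yes" when the first $t$ labels are true and the others are random. Then $u_0\le\delta$ and $u_n=1$.

Suppose $x$ is in position $t$. A query is accepted with probability $u_{t-1}$. It is accepted with $x$ labeled correctly with probability $u_t/2$. Hence, for one query,
$$\Pr[\text{yes, correct label}]-\Pr[\text{yes, wrong label}]=u_t-u_{t-1}.$$
The label is unbiased, so $\Pr[\text{no, wrong label}]-\Pr[\text{no, correct label}]$ has the same value. Query $j+1$ is reached with probability $(1-u_{t-1})^j$. Therefore the probability of a correct prediction exceeds that of a wrong one by
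$$(u_t-u_{t-1})\,\varphi(u_{t-1}),\qquad\text{where }\ \varphi(u)=\sum_{j=0}^{k-1}(1-u)^j+(1-u)^{k-1}.$$
Since $\varphi$ is non-increasing, this is at least $\int_{u_{t-1}}^{u_t}\varphi$, whichever endpoint is larger. The sum over $t$ is at least $\int_\delta^1\varphi$. Dividing by $2n$ gives the stated edge. □

Applying the lemma to the original oracle with $k=1$ gives the edge $\beta/m$ of [HW95]. Applying it to the Subsampling Oracle gives our main theorem.

**Theorem 6.3:** *Let $\mathcal F$ have an $(m,\beta)$-oracle. There are prediction algorithms, with no other access to $\mathcal F$, that achieve each of the following.*

1. *For fixed $\lambda>2$ and $0<\eta<1$, and all sufficiently large $m$: edge $(1-\eta)/(\lambda m)$, with sample size $\lceil\lambda m\rceil$ and $O(\beta^{-\lambda/(\lambda-1)-\eta})$ queries.*
2. *As $m\to\infty$: edge $(1-o(1))/(2m)$, with sample size $(2+o(1))m$ and $m^{o(1)}/\beta^2$ queries.*
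3. *For any integer $2\le k\le2^{m-2}$: edge $(\ln k)/(32m)$, with sample size $16m$ and at most $k\lceil4k/\beta^2\rceil$ queries.*

*Apart from the oracle calls, the running time is polynomial in the size of the input and the number of queries.*

**Proof:** For parts 1 and 2, run $\widetilde Q_1$ on the corresponding oracle of Corollary 5.3, with $\delta=\eta/2$ in part 1. By Lemma 6.2 the edge is $(1-\delta)/n$.

For part 3, run $\widetilde Q_k$ on the third oracle of Corollary 5.3 with $\delta=1/(2k)$. Since $(1-\delta)^j\ge1-j\delta$, the sum in Lemma 6.2 is at least $\sum_{j\le k}1/j-\frac12\ge\ln k$. □

## 7 Sample Complexity of Strong Learning

Once the rejection rate is constant, standard methods give strong learning. We use confidence-rated boosting [SS99] and the compression argument of [LW86].

**Theorem 7.1:** *Let $\mathcal F$ have an $(m,\beta)$-oracle with $m\ge2$, and let $0<\epsilon,\delta\le\frac12$. For every target and distribution,*
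$$N=O\Big(\frac{m^2}\epsilon\log^2\frac m{\epsilon\delta}\Big)$$
*examples suffice to find, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. Finding the hypothesis and evaluating it each take $\mathrm{poly}(N)/\beta^2$ queries and operations on examples.*

**Proof:** Let $n=16m$, and let $\mathcal O^*$ be the $(n,\frac12)$-oracle from part 3 of Corollary 5.3. Write $y(x)=2f(x)-1$ for the target $f$.

Let $D$ be any distribution on the $N$ training examples. Draw $n$ examples independently from $D$, and draw $t\in[n]$ uniformly. Let $u(x,b)$ be the probability that $\mathcal O^*$ accepts this sequence when its $t$th example is replaced by $(x,b)$ and all later labels are made random. Define
$$g(x)=\frac{u(x,1)-u(x,0)}{2+u(x,0)+u(x,1)}\in\Big[-\frac13,\frac13\Big].$$
The function $g$ does not depend on the $t$th example, so its instance $x_t$ serves as an independent draw from $D$. In the notation of Lemma 6.2,
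$$1+y(x_t)g(x_t)=\frac{1+u_t}{1+u_{t-1}}.$$
The product of these ratios over $t$ is at least $4/3$. Thus $\mathbf E[\ln(1+yg)]\ge\ln(4/3)/n$, where the expectation is over $g$ and $x\sim D$. For $|s|\le\frac13$ we have
$$e^{-s/2}\le1-\frac s2+\frac{s^2}6\le1-\frac12\ln(1+s).$$
Hence $\mathbf E[e^{-yg/2}]\le1-1/(7n)$.

Obtain $\hat g$ from $g$ by replacing each $u(x,b)$ with its frequency in $(56n)^2$ independent runs. Take all coins for these runs from a stored random seed, so that $\hat g$ is a fixed function of $x$. Each frequency has expected absolute error at most $1/(112n)$, and $e^{-yg/2}$ is 1-Lipschitz in each of the two probabilities. So $Z=\mathbf E_{x\sim D}[e^{-y\hat g/2}]$ has expectation at most $1-1/(8n)$. Call the candidate $\hat g$ *good* if $Z\le1-1/(16n)$. By Markov's inequality it is good with probability at least $1/(16n)$.

Start with $D$ uniform and perform $T=\lceil16n\ln(2N)\rceil$ rounds. In each round draw $J=\lceil16n\ln(2T/\delta)\rceil$ candidates, select a good one, multiply $D$ by $e^{-y\hat g/2}$, and renormalize. With probability at least $1-\delta/2$ every round has a good candidate. In that case let $h$ be the sum of the selected functions. The average of $e^{-yh/2}$ over the training set is the product of the $T$ values of $Z$, which is at most $1/(2N)$. So the sign of $h$ is correct on every training example.

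Fix the seeds and positions $t$ of all $TJ$ candidates before drawing the training set. Then $h$ is determined by $T$ numbers in $[J]$ and by the examples at $nT$ indices in $[N]$. For each choice of these numbers and indices, the remaining examples are independent of $h$. The probability that some choice gives a consistent hypothesis with error above $\epsilon$ is therefore at most
$$J^TN^{nT}(1-\epsilon)^{N-nT}.$$
This is at most $\delta/2$ for the stated $N$. □

For the problem in the introduction we obtain the following sufficient condition.

**Corollary 7.2:** *Suppose the concepts of size $s$ over $\ell$ attributes have a polynomial time oracle of length $\mathrm{poly}(s,\log\ell)$ and rejection rate $1/\mathrm{poly}(s,\ell)$. Then they are strongly learnable in polynomial time from $\mathrm{poly}(s,\log\ell,1/\epsilon,\log(1/\delta))$ examples.*

## 8 Lower Bounds

This section shows that the sample sizes and query counts above cannot be reduced by much. First, the constant 2 is optimal even with unlimited queries.

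**Theorem 8.1:** *Let $1\le\lambda<2$ and $m\le n\le\lambda m$. Let $\beta=2^{-k}$ for an integer $1\le k\le m$, and put $c=(1/\lambda-1/2)^2$. There is a class with an $(m,\beta)$-oracle for which every oracle of length $n$ has rejection rate at most $n\beta^c$, and every prediction algorithm with sample size $n$ has edge at most $n\beta^c$.*

**Proof:** Partition the domain $[n]$ into groups whose sizes lie between $k/2$ and $k$. Let $\mathcal F$ consist of the labelings that have fewer than $|G|/\lambda$ ones in every group $G$.

Any $m$ distinct instances include at least $|G|/\lambda$ members of some group $G$. A random labeling gives all these members the label one with probability at least $2^{-k}$, and it is then inconsistent. A sequence with a repeated instance receives conflicting labels with probability at least $\frac12$. So the exact consistency test is an $(m,\beta)$-oracle.

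By Hoeffding's inequality, the fraction $\xi$ of labelings of $[n]$ outside $\mathcal F$ is at most $ne^{-ck}\le n\beta^c$. This bounds the rejection rate on $\mathbf x=(1,\dots,n)$. On a uniformly random labeling of $\mathbf x$ every predictor errs with probability $\frac12$. An edge of $\gamma$ therefore implies $\frac12\le\frac12-\gamma+\xi$. □

Thus for $\lambda<2$ the edge of Definition 3.2 can be $o(1/m)$ even when $1/\beta$ is polynomial in $m$.

Next we consider the exponent. A *non-adaptive conversion* receives a sample of length $n$ and chooses $q$ arbitrary samples of length $m$, possibly at random. It queries the oracle on them and then answers. We require that it turn every $(m,\beta)$-oracle, for every class, into an $(n,\frac12)$-oracle for that class.

We use Serfling's inequality [Ser74]. If $m$ values are drawn without replacement from $n$ values in $[0,1]$, then their sum exceeds its mean by $t>0$ or more with probability at most
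$$\exp\Big(-\frac{2t^2}{m(1-(m-1)/n)}\Big).$$

**Theorem 8.2:** *Fix $\lambda>1$ and let $n=\lceil\lambda m\rceil$. Let $m\to\infty$ and $\beta\to0$ with $\ln(1/\beta)=o(m)$. Every non-adaptive conversion makes $q\ge\beta^{-\lambda/(\lambda-1)+o(1)}$ queries.*

**Proof:** When $\tau/\sqrt m\to\infty$ and $\tau=o(m)$, Stirling's formula gives
$$\ln\Pr[\mathrm{Bin}(m,\tfrac12)\ge m/2+\tau]=-(2+o(1))\tau^2/m.$$
So we can choose $\tau$ such that this probability is at least $2\beta$ and $2\tau^2/m=(1-o(1))\ln(1/\beta)$.

The domain is $[n]$. For $f\in\{0,1\}^n$ define an oracle $\mathcal O_f$ as follows. On distinct instances it says "no" exactly when at least $m/2+\tau$ labels disagree with $f$. On a sequence with repetitions it says "no" exactly when some instance has conflicting labels. This is an $(m,\beta)$-oracle for $\{f\}$.

Give the conversion the sequence $(1,\dots,n)$ with labeling $z$. If $\mathcal O_f$ is changed to accept every sample consistent with $z$, its rejection rate falls by at most $2^{-m}\le\beta$. The changed oracle is thus an $(m,\beta)$-oracle for $\{z\}$, and with it the conversion must accept $z$. Hence with $\mathcal O_f$ the conversion can reject only if one of its queries is consistent with $z$ and is rejected by $\mathcal O_f$. Such a query has distinct instances.

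Now choose $f$ and $z$ independently and uniformly. The set $E$ on which they differ is uniformly random and independent of the queries. By Chebyshev's inequality, $|E|\le n/2+\sqrt n$ with probability at least $\frac34$. Condition on any such value of $|E|$. A fixed set of $m$ instances then contains at most $m/2+\sqrt m$ members of $E$ on average. By Serfling's inequality it contains at least $m/2+\tau$ of them with probability at most
$$\exp\Big(-\frac{2(\tau-\sqrt m)^2}{m(1-(m-1)/n)}\Big)=\beta^{\lambda/(\lambda-1)-o(1)}.$$
The conversion must reject with probability at least $\frac12$, so $\frac12\le\frac14+q\,\beta^{\lambda/(\lambda-1)-o(1)}$. □

Finally, an edge of order $1/m$ requires $\Omega(1/\beta)$ queries, even with adaptivity and a very large sample. The same bound shows that the loss of $\beta$ in [HW95] is unavoidable with a single query.

**Theorem 8.3:** *Let $m$ be sufficiently large and $2^{-m/2}\le\beta\le\frac14$. Consider a prediction algorithm that uses at most $2^m$ examples and at most $q$ queries, and has no other access to the class. There are a class, a deterministic $(m,\beta)$-oracle and a distribution on which it errs with probability at least $\frac12-2q\beta/m-2\cdot4^{-m}$.*

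**Proof:** Take the uniform distribution on a domain of size $8^m$. The class is $\{f\}$, with $f$ uniformly random. Treat sequences with repetitions as in the previous proof. Independently for each sample of $m$ distinct instances, with probability $4\beta$ designate one uniformly random position to be *inspected*. The oracle rejects that sample exactly when it has an inspected position and the label there disagrees with $f$.

Fix $f$ and a sequence of distinct instances. The number of its rejected labelings is a sum of independent indicators with mean $2\beta2^m$. By the Chernoff bound it is below $\beta2^m$ with probability at most $\exp(-2^{m/2}/4)$. There are at most $8^{m^2}$ sequences, so we obtain an $(m,\beta)$-oracle except with probability at most $4^{-m}$.

Each new query inspects the test instance with conditional probability at most $4\beta/m$. So with probability at least $1-4q\beta/m-4^{-m}$, the test instance is never inspected and is not among the training examples. Flipping $f$ at the test instance changes neither this event nor the prediction made in it. Given the event, the error probability is therefore $\frac12$. Discarding the invalid oracles and fixing the worst remaining choice proves the theorem. □

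## 9 Conclusions and Directions for Further Research

The two parameters of a one-sided consistency oracle play separate roles. Its length controls the number of examples needed for learning, and its rejection rate affects only the amount of computation. Someone designing a sample-efficient learner may therefore be content with a test that very rarely succeeds.

For non-adaptive conversions the tradeoff is now known, in the range of $\beta$ covered by Theorem 8.2. With $\lambda m$ examples the query exponent is $\lambda/(\lambda-1)$ when $\lambda>2$. When $\lambda<2$ no conversion exists for sufficiently small $\beta$. Our lower bound for adaptive algorithms has exponent only 1. Can adaptive queries reach this exponent with $(2+o(1))m$ examples?

Theorem 8.1 concerns oracles and the edge under random permutations. It does not settle the best constant for independently drawn instances, where repeated instances may help. We also make no claim that the power of $m$ in Theorem 7.1 is optimal. Since Corollary 5.3 produces an ordinary oracle of length $O(m)$, any better bound for oracles of constant rejection rate extends to all rejection rates.

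## References

[Bor82] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

[DG24] C. Daskalakis and N. Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? In *Conference on Learning Theory*, PMLR 247:1263–1307, 2024.

[EWW22] R. Eldan, A. Wigderson, and P. Wu. An optimal "it ain't over till it's over" theorem. arXiv:2208.03450, 2022.

[HKS91] D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. In *Workshop on Computational Learning Theory*, 1991.

[HW92] D. P. Helmbold and M. K. Warmuth. Some weak learning results. In *Workshop on Computational Learning Theory*, 1992.

[HW95] D. P. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3):551–573, 1995. Theorem numbers refer to Technical Report UCSC-CRL-92-54.

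[KL18] P. K. Kothari and R. Livni. Agnostic learning by refuting. In *Innovations in Theoretical Computer Science*, 2018. arXiv:1709.03871.

[LW86] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, University of California, Santa Cruz, 1986.

[MOS13] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23:1062–1097, 2013.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory (Series A)*, 13:145–147, 1972.

[Sch90] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[Ser74] R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2(1):39–48, 1974.

[SS99] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

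[Vad17] S. Vadhan. On learning vs. refutation. In *Conference on Learning Theory*, PMLR 65:1835–1848, 2017.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

## A The Two-Point Inequality

**Proof of Lemma 4.1:** By homogeneity we may take $c=1$. Put $G(u)=(1-\rho+\rho u^p)^{-a}$ and $w=(u+v)/2$. For $u,v\ge0$ with $w>0$, define
$$\Delta(u,v)=\frac{G(u)+G(v)}2-\rho w^{-ap}-(1-\rho).$$
Suppose, for a contradiction, that $\Delta$ is positive somewhere.

*The maximum is interior.* Since $G$ is bounded, $\Delta\to-\infty$ as $w\to0$. As $w\to\infty$, the larger of $u$ and $v$ tends to infinity, so
$$\limsup\Delta\le\tfrac12(1-\rho)^{-a}-(1-\rho)\le0.$$
The last step uses $(1-\rho)^{1+a}\ge1-\sigma\ge\frac12$. Thus $\Delta$ attains a positive maximum. Since $p>1$ we have $G'(0)=0$, so $\partial\Delta/\partial u>0$ at $u=0$. The same holds for $v$. Hence the maximum has $u,v>0$. When $u=v$, convexity of $t^{-a}$ gives $\Delta\le0$. So we may assume that $u>v>0$ at the maximum.

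*The value at the maximum.* Both partial derivatives vanish there, which means that
$$u^{1-p}(1-\rho+\rho u^p)^{1+a}=v^{1-p}(1-\rho+\rho v^p)^{1+a}=w^{1+ap}. \tag{A.1}$$
It follows that $G(u)=\big((1-\rho)u^{1-p}+\rho u\big)w^{-1-ap}$, and likewise for $v$. Substituting,
$$\Delta=(1-\rho)\left(\frac{u^{1-p}+v^{1-p}}{2\,w^{1+ap}}-1\right).$$

Write $u^p=e^{y+d}$ and $v^p=e^{y-d}$ with $d>0$, and let $C(t)=\ln\cosh t$. Since $1/p=1-\sigma$,
$$\ln w=(1-\sigma)y+C((1-\sigma)d),\qquad\ln\frac{u^{1-p}+v^{1-p}}2=-\sigma y+C(\sigma d).$$
Also $1+ap=(1+a)(1-\rho)/(1-\sigma)$ and $1+a=\sigma/\rho$. Taking logarithms and dividing by $1+a$, we see that $\Delta\le0$ is equivalent to
$$y+(1-\rho)\frac{C((1-\sigma)d)}{1-\sigma}-\rho\,\frac{C(\sigma d)}\sigma\ge0.$$
The function $C$ is convex and $C(0)=0$, so $C(td)/t$ is non-decreasing in $t>0$. Because $\sigma\le\frac12\le1-\sigma$, it suffices to prove
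$$-y\le2(1-2\rho)\,C(d/2). \tag{A.2}$$

*Proof of (A.2).* Raise the first equality in (A.1) to the power $1/(1+a)$. It then says that $(1-\rho)e^{-\rho t}+\rho e^{(1-\rho)t}$ takes the same value at $t=y+d$ and at $t=y-d$. Solving for $y$ gives
$$e^{-y}=\frac{\sinh((1-\rho)d)}{(1-\rho)d}\cdot\frac{\rho d}{\sinh(\rho d)}.$$
Now $(\sinh t)/t=\prod_{j\ge1}\cosh(t/2^j)$, and $C'=\tanh$ is concave and increasing on $[0,\infty)$. Therefore
$$\begin{aligned}
-y&=\sum_{j\ge1}\int_{\rho d/2^j}^{(1-\rho)d/2^j}\tanh t\,dt\\
&\le\sum_{j\ge1}(1-2\rho)\frac d{2^j}\tanh\frac d{2^{j+1}}&&\text{by concavity,}\\
&\le2(1-2\rho)\sum_{j\ge1}\int_{d/2^{j+1}}^{d/2^j}\tanh t\,dt&&\text{by monotonicity,}\\
&=2(1-2\rho)\,C(d/2).
\end{aligned}$$
This is (A.2). So $\Delta\le0$ at the maximum, a contradiction. □
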